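\documentclass[a4paper, reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{mathtools, amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BV}{\mathrm{BV}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A gap below the kissing number in dimension 24}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{52C17, 52C25, 90C22}

\begin{document}

\begin{abstract}
At most 196560 unit spheres can touch a central unit sphere in~$\R^{24}$ without overlapping, and Bannai and Sloane (1981) showed that only the minimal vectors of the Leech lattice achieve this number. In this paper, we prove that every such configuration of at least 196555 spheres is a subset of the Leech configuration. This solves the spherical code problem in~$\R^{24}$ for 196555, \dots, 196559 points and classifies the optimal codes. We also show that the semidefinite programming bound of Bachoc and Vallentin cannot prove the optimality of these codes, whatever the degree of the polynomials used.
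\end{abstract}

\maketitle

\section{Introduction}

A \emph{kissing configuration} in~$\R^n$ is a set of points on the unit sphere~$S^{n-1}$ with pairwise angles at least~$\pi/3$. Write~$A(n,\theta)$ for the largest size of a subset of~$S^{n-1}$ with pairwise angles at least~$\theta$, so that the kissing number is~$A(n,\pi/3)$. A finite subset of~$S^{n-1}$ is an \emph{optimal spherical code} if no subset of the same size has a larger minimum angle.

Odlyzko and Sloane~\cite{OS} and Levenshtein~\cite{Lev79} obtained $A(24,\pi/3)=196560$ from the linear programming bound of Delsarte, Goethals, and Seidel~\cite{DGS}. Bannai and Sloane~\cite{BS} deduced from the equality case that the only configuration of this size is the \emph{Leech configuration}, formed by the minimal vectors of the Leech lattice. Böröczky and Glazyrin~\cite{BG} proved that 196560 points with minimum angle sufficiently close to~$\pi/3$ lie close to it. These arguments need the bound to be tight or extremely close to tight, and they do not apply to 196559 points. Accordingly, the best bound known for the \emph{strict} kissing number, where all angles must exceed~$\pi/3$, has been 196559 (see e.g.~\cite[\S6]{Shulga}).

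Bachoc and Vallentin~\cite{BV} gave a stronger bound using semidefinite programming. Machado and Oliveira~\cite{MO}, who computed it with polynomials of high degree, raised the question of how strong it becomes as the degree grows, and stressed that a tight bound carries information about the configurations themselves. Here we extract complete information from a bound that is not tight.

\begin{theorem}\label{thm:main}
Every kissing configuration in~$\R^{24}$ with at least $196555$ points is contained in an isometric copy of the Leech configuration.
\end{theorem}

Such a subset still has two points at angle exactly~$\pi/3$, and so we get:

\begin{corollary}\label{cor:main}
For $196555\le N\le196560$, the optimal spherical codes of size~$N$ in~$\R^{24}$ are exactly the $N$-point subsets of copies of the Leech configuration. Moreover, $A(24,\theta)\le196554$ for every $\theta>\pi/3$.
\end{corollary}

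Among the optimal codes with more than~$2n$ points listed by Cohn, de Laat, and Leijenhorst~\cite{CLL}, only one arises from another by deleting points, namely the icosahedron minus a vertex. (For energy minimization in Hamming space, a theorem on deleting one point was proved by Cohn and Zhao~\cite{CZ}.) The codes of Corollary~\ref{cor:main} are also out of reach of the Bachoc--Vallentin bound. Let~$\BV(\theta)$ be the infimum, over all degrees, of that bound for~$A(24,\theta)$.

\begin{theorem}\label{thm:bv}
$\BV(\theta)\to196560$ as~$\theta$ decreases to~$\pi/3$.
\end{theorem}

To prove Theorem~\ref{thm:main} we find a nearly regular cross-polytope inside the configuration (\S\ref{sec:frame}), use it to round most points into a Leech lattice (\S\ref{sec:lattice}), improve the approximation (\S\ref{sec:improve}), and show that the error is zero (\S\S\ref{sec:rigid}--\ref{sec:proof}). The use of a sublattice~$\sqrt2D_{24}$ goes back to~\cite{BS}, cross-polytopes appear in~\cite{BG}, and hexagons were used to prove infinitesimal rigidity by Cohn, Jiao, Kumar, and Torquato~\cite{CJKT}. No solver is involved: all numerical claims are arithmetic or elementary inequalities in one variable.

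The number 196555 is what our estimates give, and we do not claim that it is best possible; it cannot be replaced by 196009 (see~\S\ref{sec:proof}). We do not prove an analogous result in dimension~8.

\section{The linear programming bound and its slack}

Until~\S\ref{sec:bv} we work on the sphere of radius~2, so a \emph{code} is a set of vectors of norm $x\cdot x=4$ in~$\R^{24}$ with pairwise inner products at most~2. We write $a_+=\max\{a,0\}$, and~$\|\cdot\|$ is the Frobenius norm. Put $M=196560$ and $N=M-5$, and fix a code~$C$ with~$N$ points.

A \emph{Leech lattice}~$\Lambda$ is an even unimodular lattice in~$\R^{24}$ without roots, that is, vectors of norm~2. It is unique up to isometry and is generated by the set~$\Lambda_4$ of its~$M$ vectors of norm~4. We use the following standard facts~\cite{CS,DGS}.

\begin{enumerate}
\item[(L1)] $\Lambda_4$ is an 11-design. Each of its vectors has inner product $4,2,1,0$ with $1$, $4600$, $47104$, $93150$ of them, respectively. For all~$w$, $\sum_{v\in\Lambda_4}(w\cdot v)^2=32760|w|^2$ and $\sum_{v\in\Lambda_4}(w\cdot v)^4=15120|w|^4$.
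\item[(L2)] Call $v,w\in\Lambda_4$ adjacent, $v\sim w$, if $v\cdot w=2$. For fixed~$v$, the vectors $w-v/2$ with $w\sim v$ have norm~3 and form an antipodal 7-design in~$v^\perp$.
\item[(L3)] The adjacency matrix has eigenvalue 4600 on constants, 2300 on linear functions, and $1000,350,76,-10,-20$ on the complement of these.
\item[(L4)] A sublattice of index~2 contains 102352 or 98256 vectors of~$\Lambda_4$.
\item[(L5)] An even unimodular lattice in~$\R^{24}$ with~$k$ roots has $M-24k$ vectors of norm~4, and $\sum_r(v\cdot r)^2=k|v|^2/12$, the sum being over the roots.
\end{enumerate}

Let~$P_k^n$ be the Gegenbauer polynomials for~$S^{n-1}$, with $P_k^n(1)=1$. Call $p=\sum p_kP_k^n$ \emph{admissible} if $p_k\ge0$ for all $k\ge1$, and call~$p_0$ its \emph{mean}. Then
\begin{equation}\label{eq:pd}
\sum_{i,j}w_iw_j\,p(x_i\cdot x_j)\ge p_0\Bigl(\sum_iw_i\Bigr)^2
\end{equation}
for unit vectors~$x_i$ and real~$w_i$. By Rodrigues' formula, $p_k$ has the sign of the mean of the $k$th derivative of~$p$ in dimension~$n+2k$, which makes the admissibility claims below quick to check. Unless we say otherwise, a polynomial in~$\tau$ is read as a polynomial in~$t=\tau/4$ with~$n=24$.

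The polynomial of~\cite{OS,Lev79} is
\[
F(\tau)=(\tau+4)(\tau+2)^2(\tau+1)^2\tau^2(\tau-1)^2(\tau-2)
=\frac{F(4)}M\sum_{k=0}^{10}f_kP_k^{24}(\tau/4).
\]
Here $F(4)=2073600$, all~$f_k$ are positive, $f_0=1$, $f_2>193$, and $f_4>3904$. Define
\[
S_x=-\sum_{y\in C\setminus\{x\}}F(x\cdot y)\ge0,\qquad S=\sum_{x\in C}S_x.
\]

\begin{lemma}\label{lem:slack}
We have $S\le52.75N$ and
\[
\sum_{y\in C}\sin^2(\pi x\cdot y)\le\frac{S_x}{2.7}\quad(x\in C),\qquad
\sum_{x,y\in C}\sin^2(\pi x\cdot y)\le3840000.
\]
For all~$w$, $\sum_{y\in C}(w\cdot y)^2\le1.01N|w|^2/6$ and $\sum_{y\in C}(w\cdot y)^4\le1.03\cdot15120|w|^4$.
\end{lemma}

\begin{proof}
Let $m_k=\sum_{x,y\in C}P_k^{24}(x\cdot y/4)\ge0$. Summing~$F$ over~$C\times C$ gives
\[
MS/F(4)+\textstyle\sum_{k\ge1}f_km_k=5N.
\]
So $S\le5NF(4)/M$, which is less than both~$52.75N$ and $2.7\cdot3840000$. By Cauchy--Schwarz, for a unit vector~$w$ the average of $P_k^{24}(w\cdot y/2)$ over $y\in C$ is at most $\sqrt{m_k}/N\le\sqrt{5/(f_kN)}$ in absolute value. The moment bounds now follow from $t^2=\frac1{24}+\frac{23}{24}P_2^{24}$ and $t^4=\frac1{208}+\frac{23}{112}P_2^{24}+\frac{575}{728}P_4^{24}$.

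It remains to see that $-F(\tau)\ge2.7\sin^2(\pi\tau)$ on~$[-4,2]$. On~$[-4,-3]$ we have $-F\ge2880(\tau+4)$, which suffices. On~$[-3,2)$, Euler's product for the sine gives
\[
-F(\tau)\ge\frac{16}{\pi^2}\,\frac{\tau+4}{2-\tau}\,e^{0.789\tau^2}\sin^2(\pi\tau).
\]
The middle fraction is at least~2 for $\tau\ge0$ and at least $2\exp(0.75\tau-0.018\tau^2)$ on~$[-3,0]$, and the claim follows.
\end{proof}

\section{Finding a frame}\label{sec:frame}

Two orthogonal vectors of~$\Lambda_4$ have 44 common neighbors, and together these 46 vectors have the form~$e_0\pm e_i$. We look for an approximate copy of this in~$C$.

\begin{proposition}\label{prop:frame}
There are orthogonal vectors $e_0,\dots,e_{23}$ of norm~$2$ such that the function
$s(z)=\sum_{i=1}^{23}\sum_\pm\sin^2\bigl(\pi z\cdot(e_0\pm e_i)\bigr)$
satisfies $\sum_{z\in C}s(z)\le0.0226N$.
\end{proposition}

Fix $\gamma=0.003$ and $\sigma=6000$. For distinct $z,x\in C$ put
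\[
g(z,x)=2-z\cdot x,\qquad b(z,x)=(1-g(z,x)/\gamma)_+,\qquad\rho_z=(1-S_z/\sigma)_+,
\]
and put $b(z,z)=0$. The polynomial $V(\tau)=-F(\tau)(43+900\tau+11000\tau^2)/(32\tau^2)$ is nonnegative on~$[-4,2]$ and satisfies
\begin{equation}\label{eq:V}
V(\tau)\ge\begin{cases}23&\text{on $[-0.26,0]$},\\43-950|\tau|&\text{on $[-4\gamma,0]$},\\43+900\tau&\text{on $[0,1/2]$}.\end{cases}
\end{equation}

\begin{lemma}\label{lem:pair}
There are $x,y\in C$ with $-0.26<x\cdot y<1/2$ and
\begin{equation}\label{eq:pair}
\sum_{z\in C}\rho_zb(z,x)b(z,y)>V(x\cdot y)+(S_x+S_y)/\sigma.
\end{equation}
\end{lemma}

\begin{proof}
We sum both sides over all ordered pairs with $-0.26<x\cdot y<1/2$.

Let $d_z=\sum_xb(z,x)$. The polynomial $D=F/(3456(\tau-2))$ is admissible, with mean $4900/M$ and $D(4)=300$. Since $D\ge0$ on~$[-4,2]$ and $D\le1$ on~$[2-\gamma,2]$, we have $D(z\cdot x)\le b(z,x)-F(z\cdot x)/(3456\gamma)$ for $z\ne x$. By~\eqref{eq:pd}, the average of~$d_z$ is at least
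\[
4900N/M-300-52.75/(3456\gamma)>4600-5.22.
\]

Fix~$z$ and let $\Gamma=\{x:b(z,x)>0\}$. For distinct $x,y\in\Gamma$ write $g=g(z,x)$ and $g'=g(z,y)$, let~$\omega$ be the cosine of the angle between their projections to~$z^\perp$, and let $\tilde\tau=1+3\omega$. Then $x\cdot y=(2-g)(2-g')/4+\omega q$ with $3\le q\le3+(g+g')/2$. It follows that
\[
\tilde\tau\le2+(g+g')/2,\qquad\text{and}\qquad\tilde\tau-2\gamma\le x\cdot y\le\tilde\tau\quad\text{if $\omega\le0$}.
\]
In particular $\omega\le\frac13+0.001$. The polynomial $(\omega+1)(\omega+\frac13)^2\omega^2(\omega-\frac13-0.001)$ is admissible for $n=23$, and~\eqref{eq:pd} gives $d_z\le|\Gamma|\le4717$.

Next let $W(\tau)=(1-\tau)^2(1-\tau^2/4)(1+4\tau)(1-2\tau)$. Then
\[
W(1+3\omega)=\tfrac{27}4(216\omega^6+270\omega^5+27\omega^4-32\omega^3-5\omega^2)
\]
is admissible for $n=23$, with mean $4104/4600$, and $W(4)=3213$. We have $W\le1$ on~$(-1/4,1/2)$, $W\le0$ on the rest of~$[-2,2]$, and $W(2+t)\le27.5t$ for $0\le t\le\gamma$. Also $-F(2-t)\ge3400t$ for such~$t$. Apply~\eqref{eq:pd} with weights~$b(z,x)$. The distinct pairs with $\tilde\tau>2$ contribute at most $27.5\,d_zS_z/3400\le38.2S_z$, so
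\[
\sum_{-0.26<x\cdot y<1/2}b(z,x)b(z,y)\ge\psi(d_z)-38.2S_z,\qquad\psi(d)=\tfrac{4104}{4600}d^2-3213d.
\]
The function~$\psi$ is convex, $\psi(4600)=4098600$, $\psi'(4600)=4995$, and $\psi\le4.7\cdot10^6$ on~$[0,4717]$. Hence the left-hand sides of~\eqref{eq:pair} add up to at least
\[
N\bigl(4098600-4995\cdot5.22-52.75\,(4.7\cdot10^6/\sigma+38.2)\bigr)>4029000N.
\]

The polynomials $F/(32\tau^2)$ and $F/(32\tau)$ are admissible, with means $-89100/M$ and $16200/M$ and with values 4050 and 16200 at~4. By~\eqref{eq:pd}, the right-hand sides of~\eqref{eq:pair}, even over all distinct pairs, add up to at most
\[
N\bigl(43\cdot93150+900\cdot81000/M+52.75\,(11000/32+2N/\sigma)\bigr)<4028000N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:frame}]
Take~$x,y$ from Lemma~\ref{lem:pair} and let $\delta=x\cdot y$. Let~$Z$ be the set of~$z$ with a nonzero term in~\eqref{eq:pair}, and $c=|Z|$. For $z\in Z$ put
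\[
g_z=\max\{g(z,x),g(z,y)\}<\gamma,\qquad\kappa_z=\delta+4g_z,\qquad P=\textstyle\sum_{z\in Z}g_z/\gamma.
\]
Then~\eqref{eq:pair} gives $c-P>V(\delta)$. Let~$z^\circ$ be the projection of~$z$ to $\{x,y\}^\perp\cong\R^{22}$. Subtracting the components along $x+y$ and $x-y$, we find for distinct $z,w\in Z$ that
\begin{equation}\label{eq:proj}
|z^\circ|^2\ge\frac{8+4\delta}{4+\delta},\qquad
z^\circ\cdot w^\circ\le\frac{\kappa_z+\kappa_w}{4+\delta}+\frac{4\gamma^2\delta_+}{16-\delta^2}.
\end{equation}

\emph{Step 1: $c=44$.} At most 23 vectors of~$\R^{22}$ have pairwise negative inner products, so at most 23 of the~$\kappa_z$ are negative. If $\delta<-4\gamma$, then $c\le23$, against~\eqref{eq:V}. If $-4\gamma\le\delta<0$, then
\[
c>43-950|\delta|+P\ge43-950|\delta|+\bigl((c-23)|\delta|+\textstyle\sum_z(\kappa_z)_+\bigr)/(4\gamma).
\]
For $c\le43$ this fails at $|\delta|=0$ and at $|\delta|=4\gamma$, hence in between. So $c\ge44$ and
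\begin{equation}\label{eq:neg}
800|\delta|+\textstyle\sum_z(\kappa_z)_+/(4\gamma)<c-43.
\end{equation}
If $\delta\ge0$, then again $c\ge44$, and
\begin{equation}\label{eq:pos}
900\delta+P<c-43,\qquad\textstyle\sum_z\kappa_z=c\delta+4\gamma P.
\end{equation}

Put $\bar z=z^\circ/|z^\circ|$ and $\varepsilon_z=(\kappa_z)_+/7.9$. By~\eqref{eq:proj},
\[
\omega_{zw}:=\bar z\cdot\bar w\le\varepsilon_z+\varepsilon_w\le\varepsilon:=2(\delta_++4\gamma)/7.9<0.13.
\]
Levenshtein's bound~\cite{Lev98} states that $A(22,\arccos\varepsilon)\le22(1-\varepsilon)(2+23\varepsilon)/(1-22\varepsilon^2)$ for $0\le\varepsilon\le1/6$. It gives $c\le44+850\varepsilon\le46.6+216\delta_+$. With~\eqref{eq:pos} we get $\delta<0.0053$, $c\le47$, and $\varepsilon<0.0044$. In both cases, then, $\sum\varepsilon_z\le47(c-43)/(900\cdot7.9)$.

Let $T=\sum\bar z\bar z^t$. We have $\sum_{z\ne w}\omega_{zw}(1+\omega_{zw})=|\sum\bar z|^2+\|T\|^2-2c$, and the positive terms on the left add up to at most $2(c-1)(1+\varepsilon)\sum\varepsilon_z$. Therefore
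\begin{equation}\label{eq:cross}
\frac{c(c-44)}{22}+\Bigl\|T-\frac c{22}I\Bigr\|^2+\sum_{\omega_{zw}<0}|\omega_{zw}|(1-|\omega_{zw}|)\le0.0133(c-1)(c-43),
\end{equation}
the sum being over ordered pairs. This excludes $c=45,46,47$.

So $c=44$, and we get $|\delta|<1/800$, $P<2.2$, and $\sum g_z<0.0066$. Moreover
\begin{equation}\label{eq:rows}
S_x+S_y+\textstyle\sum_{z\in Z}S_z<\sigma.
\end{equation}
For $\delta\ge0$ this is immediate from~\eqref{eq:pair}. For $\delta<0$ let $p=|\delta|/(4\gamma)$. Each term of~\eqref{eq:pair} is at most $1-(1-p)S_z/\sigma$, and for the 21 or more terms with $\kappa_z\ge0$ we may subtract~$p$ from this bound. Since $V(\delta)\ge43-11.4p$, inequality~\eqref{eq:rows} follows.

\emph{Step 2: the~$\bar z$ nearly form a cross-polytope.} The right-hand side of~\eqref{eq:cross} is now less than~0.58. Let $t=\|T-2I\|$. For each~$z$, the squares of the negative~$\omega_{zw}$ add up to at least $1-t-43\varepsilon^2\ge0.999-t$. If none of them were below~$-0.73$, the left-hand side of~\eqref{eq:cross} would be at least $t^2+\frac{54}{73}(0.999-t)>0.6$. So each~$z$ has a partner~$w$ with $\omega_{zw}<-0.73$, and it is unique since $2\cdot0.73^2-1>\varepsilon$.

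Write the 22 pairs of unit vectors as $p_i\pm q_i$, so that $p_i\perp q_i$, and let $\xi=\sum|p_i|^2$. By~\eqref{eq:cross}, $\xi\le0.58/(4\cdot0.73)<0.2$. Let~$\eta_i$ be the larger~$\varepsilon_z$ in the $i$th pair. By~\eqref{eq:neg} and~\eqref{eq:pos}, $\eta_i=\delta_+/7.9+\eta_i'$ with $\eta'_i\ge0$ and $\sum\eta_i'\le4\gamma(1-900\delta_+)/7.9$. Hence
\[
\Bigl(\sum_{i\ne k}(\eta_i+\eta_k)^2\Bigr)^{1/2}\le\frac{2\sqrt{462}\,\delta_+}{7.9}+\sqrt{42}\sum\eta_i'<0.01.
\]
For $i\ne k$, averaging two of the inequalities $(p_i\pm q_i)\cdot(p_k\pm q_k)\le\eta_i+\eta_k$ shows that $|q_i\cdot q_k|$ and $|p_i\cdot q_k|$ are at most $\eta_i+\eta_k+|p_i\cdot p_k|$. So the Gram matrix~$G$ of the~$q_i$ has $\|G-I\|\le\xi+0.01$, and
\[
(0.99-\xi)\,\xi\le\textstyle\sum_{i,k}(p_i\cdot q_k)^2\le(\xi+0.01)^2.
\]
As $\xi<0.2$, this forces $\sqrt\xi\le0.0103$. The polar decomposition then gives orthonormal $q_1',\dots,q_{22}'$ in $\{x,y\}^\perp$ with $\sum|q_i-q_i'|^2\le0.0051^2$. The squared distances from the~$\bar z$ to the corresponding~$\pm q_i'$ add up to at most $2.7\cdot10^{-4}$.

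\emph{Step 3: the frame.} Let~$e_0,e_1$ be the positive multiples of $x+y$, $x-y$ of norm~2, and let $e_{i+1}=\sqrt2q_i'$. For $z\in Z$ we have $|z-z^\circ-e_0|\le0.18|\delta|+0.71g_z$. Since $|z|=2$, this gives $|z-e_0-\sqrt2\bar z|\le0.27|\delta|+1.07g_z$. Also~$x,y$ are within~$0.26|\delta|$ of~$e_0\pm e_1$. Altogether the $\ell^2$ distance between the 46 vectors of $Z\cup\{x,y\}$ and the vectors $e_0\pm e_i$ is at most $0.0233+0.0094+0.0005<0.034$. By~\eqref{eq:rows}, Lemma~\ref{lem:slack}, and Minkowski's inequality,
\[
\Bigl(\sum_{z\in C}s(z)\Bigr)^{1/2}\le\sqrt{\sigma/2.7}+0.034\pi\sqrt{1.01N/6}<\sqrt{0.0226N}.\qedhere
\]
\end{proof}

\section{Finding the lattice}\label{sec:lattice}

The vectors $e_0\pm e_i$ generate the even lattice $L_0=\{\sum a_ie_i:a\in D_{24}\}$, of determinant~$2^{26}$. Its dual is $L_0^*=\{\frac12\sum a_ie_i:a\in D_{24}^*\}$. In~$L_0^*$, norms lie in~$\frac12\Z$ and inner products in~$\frac14\Z$. Each vector of~$L_0^*$ has a \emph{class} in $D_{24}^*/D_{24}\cong(\Z/2\Z)^2$, and an inner product lies in~$\frac12\Z$ unless the two classes are distinct and nonzero.

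\begin{lemma}\label{lem:sub}
Let $L\supseteq L_0$ be an even lattice that is not a Leech lattice. A set of vectors of norm~$4$ in~$L$, no two with inner product~$3$, has at most $102352$ elements.
\end{lemma}

\begin{proof}
The maximal even lattices in a rational quadratic space form a single genus~\cite[91:2]{OM}, and~$\sqrt2D_{24}$ embeds in the Leech lattice. So~$L$ lies in an even unimodular lattice~$L'$, with index a power of~2. If~$L'$ has no roots, use~(L4).

Say~$L'$ has $k>0$ roots, and let $v\in L'$ have norm~4. If $v\cdot r=1$ for a root~$r$, then~$v$ has inner product~3 with its reflection $v-r$. Inner product~3 thus defines a regular graph of positive degree on the Weyl group orbit of~$v$, and our set contains at most half of this orbit. Otherwise all~$v\cdot r$ lie in $\{0,\pm2\}$, so by~(L5) $v$ is the sum of~$k/24$ ordered pairs of roots. There are at most~$24k$ such~$v$. The set therefore has at most $((M-24k)+24k)/2=98280$ elements.
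\end{proof}

\begin{proposition}\label{prop:lattice}
There are a Leech lattice $\Lambda\subseteq L_0^*$ and a set $T\subseteq C$ of at least $M-13730$ points, all within~$0.12$ of~$\Lambda_4$, such that $\sum_{x\in T}\dist(x,\Lambda)^2\le139$.
\end{proposition}

\begin{proof}
Let $C_0=\{x\in C:s(x)\le0.46\}$, so $|C_0|\ge0.9508N$. For $x\in C_0$, each $x\cdot(e_0\pm e_i)$ is at distance less than~$1/4$ from an integer~$n_i^\pm$. Hence $n_i^++n_i^-$ does not depend on~$i$, and there is $\hat x\in L_0^*$ with $\hat x\cdot(e_0\pm e_i)=n_i^\pm$. Let $h_x=x-\hat x$. As $\sin^2(\pi t)\ge8t^2$ for $|t|\le1/4$, we get
\[
32|h_x|^2\le8\textstyle\sum_{i,\pm}(h_x\cdot(e_0\pm e_i))^2\le s(x).
\]
So $|h_x|<0.12$ and $\sum|h_x|^2\le HN<139$, where $H=0.0226/32$. It follows that~$\hat x$ has norm~4 and that $\hat x\cdot\hat y<3$ for $x\ne y$. Expanding $\hat x\cdot\hat y=(x-h_x)\cdot(y-h_y)$, and using Lemma~\ref{lem:slack} and $\sin^2(\pi t)\ge4\dist(t,\Z)^2$, we obtain
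\begin{equation}\label{eq:round}
\frac1{N^2}\sum_{x,y\in C_0}\dist(\hat x\cdot\hat y,\Z)^2\le\Bigl(\frac{\sqrt{960000}}N+2\sqrt{\frac{1.01H}6}+H\Bigr)^2<\beta:=0.00076.
\end{equation}

For an even lattice $L\supseteq L_0$ put $T(L)=\{x\in C_0:\hat x\in L^*\}$ and $t(L)=(|T(L)|-102352)/N$. Start from $L=L_0$, where $t\ge0.43$. If~$L$ is not a Leech lattice and $t=t(L)>0$, then by Lemma~\ref{lem:sub} at least~$tN$ points $x\in T(L)$ have $\hat x\notin L$. By~\eqref{eq:round}, one of them has $\sum_y\dist(\hat x\cdot\hat y,\Z)^2\le\beta N/t$. Replace~$L$ by the even lattice $L+\Z\hat x$.

This step decreases~$t$ by at most $k\beta/t$, and so~$t^2$ by at most~$2k\beta$, where $k=4$ if $\hat x\cdot\hat y\in\frac12\Z$ for all $y\in T(L)$ and $k=16$ otherwise. The second case occurs at most once, because after a vector of nonzero class has been adjoined, $L^*$ contains no vector of another nonzero class. Each step divides the determinant by at least~4, so there are at most 13 steps. Thus~$t$ stays positive, with
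\[
t^2\ge0.43^2-2(12\cdot4+16)\beta>0.296^2,
\]
and the process can only stop at a Leech lattice~$\Lambda$. Let $T=T(\Lambda)$.

If $x\in C_0\setminus T$, then $\{v\in\Lambda:v\cdot\hat x\in\Z\}$ is a proper sublattice containing~$L_0$. By Lemma~\ref{lem:sub}, $\hat x\cdot\hat y\notin\Z$ for at least $0.296N$ points $y\in T$. Each such pair occurs twice in~\eqref{eq:round}, so $|C_0\setminus T|\le8\beta N/0.296<0.0206N$. Hence $|T|\ge0.9302N>M-13730$.
\end{proof}

\section{Improving the approximation}\label{sec:improve}

A point far from the lattice uses up much of the slack, as we show next. Put $\Phi(a)=M(\pi^2a/6-\pi^4a^2/39)$. Then $\Phi(0.05)>14939$, $\Phi(0.1)>27423$, and $\Phi(0.2)>45000$.

\begin{lemma}\label{lem:gap}
If $0<a\le0.2$ and $\dist(w,\Lambda)^2\ge a$, then $\sum_{v\in\Lambda_4}\sin^2(\pi w\cdot v)\ge\Phi(a)$.
\end{lemma}

\begin{proof}
The sum is $\Lambda$-periodic, so we may assume that~$w$ minimizes it subject to the constraint. If $\dist(w,\Lambda)^2=a$, take $|w|^2=a$ and use $\sin^2t\ge t^2-t^4/3$ and~(L1).

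Otherwise~$w$ is a critical point, which means that $\chi(v)=e^{2\pi iw\cdot v}$ is orthogonal to the linear functions on~$\Lambda_4$. The average~$\varphi$ of~$\chi$ is real, and $\varphi<1$ since $w\notin\Lambda$. Each vector of~$\Lambda_4$ is a difference of adjacent vectors in 4600 ways, so~(L3) gives
\[
4600\varphi=\frac1M\sum_{v\sim v'}\chi(v)\overline{\chi(v')}\le4600\varphi^2+1000(1-\varphi^2).
\]
Hence $\varphi\le5/18$, and the sum is $M(1-\varphi)/2\ge13M/36>\Phi(a)$.
\end{proof}

Suppose that each point~$x$ of a set $T\subseteq C$ is at distance less than~1 from some $\hat x\in\Lambda_4$; the~$\hat x$ are then distinct. Put $h_x=x-\hat x$, $r=M-|T|$, and $A=\sum_{x\in T}|h_x|^2$. If~$k$ points~$x$ of $C\setminus T$ have $\dist(x,\Lambda)^2\ge a$, then
\begin{equation}\label{eq:budget}
\sum_{x,y\in T}\sin^2(\pi x\cdot y)+2k\bigl(\sqrt{\Phi(a)-r}-2\pi\sqrt A\bigr)_+^2\le3840000.
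\end{equation}
This follows from Lemmas~\ref{lem:slack} and~\ref{lem:gap} and Minkowski's inequality, since $|\sin(\pi x\cdot y)|\ge|\sin(\pi x\cdot\hat y)|-2\pi|h_y|$.

\begin{proposition}\label{prop:close}
There is a Leech lattice~$\Lambda$ for which $T=\{x\in C:\dist(x,\Lambda)^2\le0.05\}$ has $\sum_{x\in T}x\hat x^t$ symmetric and
\begin{equation}\label{eq:joint}
141000A+(r-5)\bigl(121.3-2\pi\sqrt A\bigr)^2\le1920000.
\end{equation}
\end{proposition}

\begin{proof}
Lattice vectors outside~$\Lambda_4$ have squared distance at least $(\sqrt6-2)^2>0.2$ from our sphere, so they play no role. Let $E(\Lambda)=\sum_{x\in C}\min\{\dist(x,\Lambda)^2,0.05\}$.

For the lattice of Proposition~\ref{prop:lattice}, inequality~\eqref{eq:budget} shows that at most 1042 points have $\dist(x,\Lambda)^2\ge0.1$. Any other point has the form $x=v+h$ with $v\in\Lambda\subseteq L_0^*$ and $|h|^2<0.1$. If all $|h\cdot(e_0\pm e_i)|\le1/2$, then $s(x)\ge16|h|^2$; if not, $s(x)\ge\sin^2(2\pi\sqrt{0.1})>16\cdot0.05$. So $E\le0.0226N/16+0.05\cdot1042<330$.

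Now let~$\Lambda$ minimize~$E$ among all Leech lattices. Then $A\le330$ and $r\le6605$. The identity minimizes $\sum_{x\in T}|x-O\hat x|^2$ over orthogonal matrices~$O$, so $\sum x\hat x^t$ and $\sum h_x\hat x^t$ are symmetric. By~(L1) and Cauchy--Schwarz,
\begin{equation}\label{eq:mu}
\textstyle\sum_{x\in T}\hat x\hat x^t\succeq\mu I,\qquad\mu=32760-\sqrt{15120r}.
\end{equation}
For $x,y\in T$ let $\delta_{xy}=x\cdot y-\hat x\cdot\hat y$. Symmetry makes the cross term in $\sum(h_x\cdot\hat y+\hat x\cdot h_y)^2$ nonnegative, and $\sum(h_x\cdot h_y)^2\le A^2$, so $\sum\delta_{xy}^2\ge(\sqrt{2\mu A}-A)^2$. Writing instead $\delta_{xy}=h_x\cdot y+\hat x\cdot h_y$, we get
\[
\textstyle\sum\delta_{xy}^4\le8\cdot2.03\cdot15120\sum|h_x|^4\le12280A.
\]
Since $|\cos\pi t|\le|1-4t^2|$, we have $\sin^2(\pi t)\ge8t^2-16t^4$. So~\eqref{eq:budget} yields
\[
4A\bigl((\sqrt{2\mu}-\sqrt A)^2-24560\bigr)+(r-5)\bigl(\sqrt{14939-r}-2\pi\sqrt A\bigr)_+^2\le1920000.
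\]
Both terms are nonnegative. Starting from $A\le330$ and $r\le6605$ and using the two terms in turn, we obtain $A\le35.5$, then $r\le670$, then $A\le15.2$, then $r\le220$. Substituting the last two bounds gives~\eqref{eq:joint}.
\end{proof}

\section{Exploiting the hexagons}\label{sec:rigid}

We need a quantitative form of rigidity that allows for missing points.

\begin{proposition}\label{prop:rigid}
Let~$X$ be obtained from~$\Lambda_4$ by removing at most~$r$ antipodal pairs. Let $x_v=\alpha_v(v+u_v)$, $v\in X$, be the points of a code, where $\alpha_v>0$, $u_v\perp v$, and $|u_v|^2\le0.0545$. Assume that $\sum x_vv^t$ is symmetric. Put $U=\sum|u_v|^2$ and $\lambda=(60r^2)^{1/3}$. If
\begin{equation}\label{eq:cond}
\bigl(\sqrt{78.4+5U/16}+\sqrt{2U}\bigr)^2<\min\{300-\lambda,\,468-3\lambda\}-0.1,
\end{equation}
then $U=0$.
\end{proposition}

\begin{proof}
Set $u_v=0$ for $v\notin X$. Each adjacent pair of~$\Lambda_4$ is a side of exactly one regular hexagon $v_0,\dots,v_5$ centered at the origin, and each vector lies on 2300 hexagons. Call a hexagon \emph{good} if it lies in~$X$, and \emph{bad} otherwise. On a hexagon write $u_i=u_{v_i}$ and
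\[
t_i=u_i\cdot v_{i+1}=-u_i\cdot v_{i-1},\qquad\ell_i=u_i\cdot v_{i+1}+u_{i+1}\cdot v_i=t_i-t_{i+1}.
\]
Let~$Q(u)$ be the sum of all~$\ell_i^2$ over all good hexagons. We show that~$Q(u)$ is at most~$U$ times the left-hand side of~\eqref{eq:cond} and at least~$U$ times the right-hand side.

\emph{Upper bound.} Let $a_v=|u_v|^2$, so that $\alpha_v^{-2}=1+a_v/4$. The code condition gives $(v+u_v)\cdot(w+u_w)\le2/(\alpha_v\alpha_w)\le2+(a_v+a_w)/4$. On a good hexagon, then,
\[
\ell_i\le b_i'+b_i'',\qquad b_i'=(a_i+a_{i+1})/4,\quad b_i''=\sqrt{a_ia_{i+1}}.
\]
As $\sum\ell_i=0$, we have $\sum\ell_i^2\le\sum(\ell_i)_+^2+(\sum(\ell_i)_+)^2$. So $\sqrt{Q(u)}\le|b'|_*+|b''|_*$, where~$|b|_*^2$ is the sum over all hexagons of $\sum b_i^2+(\sum b_i)^2$.

Give each antipodal pair the mass $m=a_v+a_{-v}$. Two antipodal pairs lie on at most one hexagon, and the sum of~$a_va_w$ over all sides is at most~$U^2/2$. Hence
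\[
|b'|_*^2\le\frac{2300}8\sum a_v^2+\frac{U^2}{16}+\frac{2300\sum m^2+U^2}4\le1437.5\cdot0.0545\,U+\frac5{16}U^2.
\]
On a hexagon with masses $m_1,m_2,m_3$, Cauchy--Schwarz gives $(\sum b_i'')^2\le3(m_1m_2+m_1m_3+m_2m_3)$. So $|b''|_*^2\le U^2/2+3U^2/2$, and the upper bound follows.

\emph{Lower bound.} Write $u=u^++u^-$ with $u^\pm_{-v}=\pm u^\pm_v$, and let $U^\pm=\sum|u_v^\pm|^2$. For~$u^\pm$ we have $t_{i+3}=\mp t_i$, so $Q(u)=Q(u^+)+Q(u^-)$. By~(L2), for any vector $p\perp v$ the numbers $t=p\cdot w$, with one neighbor~$w$ from each hexagon through~$v$, satisfy $\sum t^2=300|p|^2$ and $\sum t^6=60|p|^6$. At most~$r$ hexagons through $v\in X$ are bad, and by Hölder's inequality they contribute at most~$\lambda|p|^2$ to~$\sum t^2$.

If $t_{i+3}=-t_i$, then $\sum\ell_i^2\ge\sum t_i^2$. Hence $Q(u^+)\ge(300-\lambda)U^+$. If $t_{i+3}=t_i$ and some~$t_i$ vanishes, as on a bad hexagon, then $\sum\ell_i^2\le3\sum t_i^2$. Hence
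\[
Q(u^-)\ge(600-3\lambda)U^-+\sum_{v\sim w}H_{vw},\qquad H_{vw}=(u_v^-\cdot w)(u_w^-\cdot v),
\]
the sum being over ordered pairs. Since $H_{v,-w}=H_{vw}$ and $H_{vv}=0$, this sum equals $\sum_{v,w}H_{vw}(\tau^4-\tau^2)/24$, where $\tau=v\cdot w$.

The polynomial $\Psi=\tau^6/720-\tau^4/288-\tau^2/140$ is admissible (its coefficient of degree~2 is zero), and $\Psi''=(\tau^4-\tau^2)/24-1/70$. So $\Psi(v\cdot w)$ is a constant plus $Y(v)\cdot Y(w)$ for a polynomial map~$Y$ on the sphere. Differentiating in both variables gives
\[
0\le\Bigl|\sum_vdY_v(u_v^-)\Bigr|^2=\sum_{v,w}\bigl(\Psi''(\tau)H_{vw}+\Psi'(\tau)\,u_v^-\cdot u_w^-\bigr).
\]
By~(L1), the nonzero eigenvalues of the matrix $(\Psi'(v\cdot w))$ are 132, 132, and~12, on the harmonics of degrees 1, 3, and~5. With $B=\sum u_v^-v^t=\sum u_vv^t$, we conclude that
\[
\sum_{v\sim w}H_{vw}\ge-132U^-+\tr(B^2)/70.
\]
Finally, $\sum\alpha_vu_vv^t$ is symmetric, so~$B$ has the same skew-symmetric part as $\sum(1-\alpha_v)u_vv^t$. As $1-\alpha_v<0.007$, this gives $\tr(B^2)\ge-32760\cdot0.007^2U$. Therefore $Q(u^-)\ge(468-3\lambda)U^--0.1U$, and the lower bound follows.
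\end{proof}

\section{A proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{lemma}\label{lem:cap}
If $x\notin\Lambda_4$ has norm~$4$, then $x\cdot w>2$ for at least~$56$ vectors $w\in\Lambda_4$. If moreover $\dist(x,\Lambda)^2\le0.2$, there are at least~$265$ such vectors.
\end{lemma}

\begin{proof}
Let $v\in\Lambda_4$ maximize $\tau=x\cdot v$. By~(L1), $\sum_wF(x\cdot w)=F(4)$. If $\tau\le2.75$, the number of positive terms is therefore at least $F(4)/F(2.75)>55$.

Let $\tau>2.75$, and let~$x'$ be the projection of~$x$ to~$v^\perp$. For each of the 2300 pairs $\{w,v-w\}$ with $w\sim v$, put $y=23(x'\cdot w)^2/(3|x'|^2)$. A member of the pair has inner product greater than~2 with~$x$ exactly when $y>y_0:=23(4-\tau)/(3(4+\tau))$. By~(L2), the averages of $y,y^2,y^3$ are $1$, $69/25$, $529/45$. The polynomial $y(y-y_0)(9-y)$ is nonpositive on~$[0,y_0]$, is at most~108 for $y\ge0$, and has average greater than $13.08-6.24y_0$. So at least $2300(13.08-6.24y_0)/108$ pairs have $y>y_0$. Since $y_0<1.42$, this number exceeds~89. If $|x-v|^2\le0.2$, then $y_0<0.1$ and it exceeds~265.
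\end{proof}

Take~$\Lambda$ and~$T$ from Proposition~\ref{prop:close}. Inequality~\eqref{eq:joint} gives $A\le13.7$. By Cauchy--Schwarz its left-hand side is at least $121.3^2/((r-5)^{-1}+4\pi^2/141000)$ if $r>5$, so $r\le140$. For larger~$A$ it gives the better bounds on~$r$ shown in Table~\ref{tab}.

\begin{table}[ht]
\begin{tabular}{cccc}
range of $A$&$r$ at most&left-hand side at most&right-hand side at least\\\hline
$[0,5]$&140&148&151\\
$[5,9]$&120&177&182\\
$[9,13.7]$&72&207&232
\end{tabular}
\medskip
\caption{Verification of~\eqref{eq:cond} for $U\le1.011A$.}\label{tab}
\end{table}

Let~$X$ be the set of $v\in\Lambda_4$ such that both~$v$ and~$-v$ are of the form~$\hat x$ with $x\in T$, and write~$x_v$ for the point with $\hat x_v=v$. This removes at most~$r$ antipodal pairs from~$\Lambda_4$ and at most~$r$ points from~$T$.

We must restore the symmetry of $R=\sum_{v\in X}x_vv^t$. Its skew-symmetric part has norm at most $2r\sqrt{0.05}<63$. Arguing as in~\eqref{eq:mu}, its symmetric part has least eigenvalue at least $32760-\sqrt{15120\cdot280}-\sqrt{32760A}>30000$. Let the orthogonal matrix~$O$ minimize $\sum_{v\in X}|x_v-Ov|^2$. Then
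\[
0\le\tr\bigl((O-I)^tR\bigr)\le63\|O-I\|-15000\|O-I\|^2,
\]
so~$O$ moves each~$v$ by at most~0.0084. Replace~$\Lambda$ by~$O\Lambda$. Now $\sum x_vv^t$ is symmetric, $\sum|x_v-v|^2\le A$, and $|x_v-v|\le0.2321$. Writing $x_v=\alpha_v(v+u_v)$ with $u_v\perp v$, we have $|u_v|^2\le1.011|x_v-v|^2\le0.0545$. By Table~\ref{tab}, Proposition~\ref{prop:rigid} applies. Hence~$C$ contains all but at most 140 of the antipodal pairs of~$\Lambda_4$.

Let $x\in C\setminus\Lambda_4$. The vectors $w\in\Lambda_4$ with $x\cdot w>2$ are not in~$C$ and lie in distinct antipodal pairs, so Lemma~\ref{lem:cap} gives $\dist(x,\Lambda)^2>0.2$. Apply~\eqref{eq:budget} to the set $C\cap\Lambda_4$, for which $A=0$ and $r\le280$. We get
\[
|C\setminus\Lambda_4|\le1920000/(45000-280)<43.
\]
So at most 47 vectors of~$\Lambda_4$ are missing from~$C$, and Lemma~\ref{lem:cap} shows that $C\subseteq\Lambda_4$. Finally, a code with more than~$N$ points contains~$N$ points of some~$\Lambda_4$, and by Lemma~\ref{lem:cap} its other points lie in~$\Lambda_4$ too. This proves Theorem~\ref{thm:main}.\qed

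\medskip
If $w\in\Lambda$ has norm~6, then $w\cdot v=3$ for 552 vectors $v\in\Lambda_4$ and $w\cdot v\le2$ for the rest~\cite{CS}. Replacing those 552 vectors by~$2w/\sqrt6$ gives a code of 196009 points. It has irrational inner products, so it lies in no Leech lattice.

\section{The semidefinite programming bound}\label{sec:bv}

We return to the unit sphere and recall the bound of Bachoc and Vallentin~\cite{BV}, in the form computed in~\cite{MO}. Let $f=\sum_{k=1}^da_kP_k^{24}$ with $a_k\ge0$, let $(b_{ij})$ be a positive semidefinite $2\times2$ matrix, and let
\[
K(u,v,t)=\sum_{k=0}^dK_k(u,v)\bigl((1-u^2)(1-v^2)\bigr)^{k/2}P_k^{23}\Bigl(\frac{t-uv}{\sqrt{(1-u^2)(1-v^2)}}\Bigr),
\]
where the~$K_k$ are positive semidefinite polynomial kernels. Let~$\overline K$ be the average of~$K$ over permutations of its arguments. Suppose that
\begin{enumerate}
\item[(i)] $f(u)+2b_{12}+b_{22}+3\overline K(u,u,1)\le-1$ for $u\in[-1,\cos\theta]$;
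\item[(ii)] $b_{22}+\overline K(u,v,t)\le0$ whenever $u,v,t\le\cos\theta$ are the inner products of three unit vectors.
\end{enumerate}
Then $A(24,\theta)\le1+f(1)+b_{11}+K(1,1,1)$, and~$\BV(\theta)$ is the infimum of this quantity over all such data and all~$d$.

\begin{proof}[Proof of Theorem~\ref{thm:bv}]
The linear programming bound is a special case, so $\BV(\theta)\le M$ for $\theta\ge\pi/3$. For the lower bound fix $0<p<1$, let $\cos\theta=\nu/2$ with~$\nu$ just below~1, and let~$L$ be the Leech configuration. For $x,y\in L$ put $[x,y]=x\cdot y$ if $y=\pm x$, and $[x,y]=\nu\,x\cdot y$ otherwise. This matrix is positive semidefinite, so~(i) and~(ii) apply to its entries on distinct points.

For $e\in L$ and $y,z\ne\pm e$, let~$\omega_{yz}$ be the argument of~$P_k^{23}$ in $K([e,y],[e,z],[y,z])$. We claim that, for~$\nu$ close enough to~1,
\begin{equation}\label{eq:unif}
p\bigl(P_k^{23}(\omega_{yz})\bigr)_{y,z}+(1-p)I\succeq0,\qquad p\bigl(P_k^{24}([x,y])\bigr)_{x,y}+(1-p)I\succeq0
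\end{equation}
for all~$k$ simultaneously. Group the points~$y$ according to the great circle through~$e$ that contains them. Each group has at most four points and~$(\omega_{yz})$ is a Gram matrix, so the diagonal blocks of $(P_k^{23}(\omega_{yz}))$ are positive semidefinite. Outside these blocks~$\omega_{yz}$ stays in a compact subset of~$(-1,1)$ as $\nu\to1$, and there $P_k^{23}\to0$ uniformly as $k\to\infty$. This handles all large~$k$. The remaining~$k$ follow by continuity from $\nu=1$. The second matrix is treated in the same way, with the antipodal pairs as groups.

Let~$X$ contain each point of~$L$ independently with probability~$p$. By~\eqref{eq:unif} and the Schur product theorem, the sums
\[
\sum_{x,y\in X}f([x,y])\qquad\text{and}\qquad\sum_{e,y,z\in X}\overline K([e,y],[e,z],[y,z])
\]
have nonnegative expectation; the term $k=0$ of~$K$ contributes a nonnegative amount for every~$X$. Add~(i) over ordered pairs and~(ii) over ordered triples of distinct points of~$X$, take expectations, and divide by~$pM$. With $n_2=p(M-1)$ and $n_3=p^2(M-1)(M-2)$, the result is
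\[
n_2\le f(1)+K(1,1,1)-2b_{12}n_2-b_{22}(n_2+n_3)\le f(1)+K(1,1,1)+b_{11},
\]
because $n_2+n_3\ge n_2^2$. So $\BV(\theta)\ge1+p(M-1)$ for~$\theta$ close to~$\pi/3$, and we let $p\to1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BV} C. Bachoc and F. Vallentin, New upper bounds for kissing numbers from semidefinite programming, \emph{J. Amer. Math. Soc.} 21 (2008) 909--924.

\bibitem{BS} E. Bannai and N.J.A. Sloane, Uniqueness of certain spherical codes, \emph{Canad. J. Math.} 33 (1981) 437--449.

\bibitem{BG} K.J. Böröczky and A. Glazyrin, Stability of optimal spherical codes, arXiv:1711.06012.

\bibitem{CJKT} H. Cohn, Y. Jiao, A. Kumar, and S. Torquato, Rigidity of spherical codes, \emph{Geom. Topol.} 15 (2011) 2235--2273.

\bibitem{CLL} H. Cohn, D. de Laat, and N. Leijenhorst, Optimality of spherical codes via exact semidefinite programming bounds, arXiv:2403.16874.

\bibitem{CZ} H. Cohn and Y. Zhao, Energy-minimizing error-correcting codes, arXiv:1212.1913.

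\bibitem{CS} J.H. Conway and N.J.A. Sloane, \emph{Sphere Packings, Lattices and Groups}, 3rd ed., Springer, 1999.

\bibitem{DGS} P. Delsarte, J.M. Goethals, and J.J. Seidel, Spherical codes and designs, \emph{Geom. Dedicata} 6 (1977) 363--388.

\bibitem{Lev79} V.I. Levenshtein, On bounds for packings in $n$-dimensional Euclidean space, \emph{Soviet Math. Dokl.} 20 (1979) 417--421.

\bibitem{Lev98} V.I. Levenshtein, Universal bounds for codes and designs, in: \emph{Handbook of Coding Theory}, North-Holland, 1998, pp.~499--648.

\bibitem{MO} F.C. Machado and F.M. de Oliveira Filho, Improving the semidefinite programming bound for the kissing number by exploiting polynomial symmetry, \emph{Exp. Math.} 27 (2018) 362--369.

\bibitem{OS} A.M. Odlyzko and N.J.A. Sloane, New bounds on the number of unit spheres that can touch a unit sphere in $n$ dimensions, \emph{J. Combin. Theory Ser. A} 26 (1979) 210--214.

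\bibitem{OM} O.T. O'Meara, \emph{Introduction to Quadratic Forms}, Springer, 1963.

\bibitem{Shulga} N. Shulga, Nine-distance theorem and growth of best-approximation denominators, arXiv:2608.01443.

\end{thebibliography}

\end{document}
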